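# Sum-of-Squares Relaxations Cannot See Sparsity in General Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^n$ that is $\tau$-sparse in a dictionary of $d$ atoms is determined by $O(\tau\log d)$ Gaussian measurements, whatever the dictionary. Greedy methods, including federated gradient matching pursuit, recover such signals when they are given a projection oracle for the dictionary. It is a long-standing question whether an efficient method can do without this oracle. We give a negative answer for the sum-of-squares hierarchy of semidefinite relaxations. For every $\varepsilon>0$ we construct a dictionary of quasi-polynomial size in which the relaxation of level $\log n$ regards *every* vector of $\mathbb R^n$ as $n^\varepsilon$-sparse, up to an inverse-polynomial error. With $\log d\le n^\varepsilon$, the same holds up to level $n^{\Omega(1)}$. Consequently, for every data matrix with fewer than $n$ rows, the relaxation has spurious solutions and cannot certify restricted strong convexity. Here $n$ exceeds any prescribed power of $\tau\log d$. The results use no complexity assumption.

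## I. Introduction

In federated learning, many clients fit one model without pooling their data. Even together, they may hold far fewer samples than the model has parameters. Learning then depends on structure, and a common form of structure is sparsity in a known dictionary $\mathcal A\in\mathbb R^{n\times d}$.

Jeong, Needell and Qin [1] proposed Federated Gradient Matching Pursuit (FedGradMP) for this setting. Like Signal Space CoSaMP [3] and StoGradMP [4], it allows an arbitrary dictionary. Its analysis needs restricted strong convexity and smoothness, which Gaussian data provide from $O(\tau\log d)$ samples [2]. It also needs a near-optimal projection onto the $\tau$-sparse signals. For a general dictionary, computing such a projection is NP-hard [9].

This hardness does not settle the learning problem. An estimator only has to approximate the signal, and it need not find a sparse representation. The basic question is therefore whether $\mathrm{poly}(\tau,\log d)$ samples allow efficient recovery for every dictionary. For Gaussian data, this is the problem of improper sparse linear regression with known covariance $\mathcal A^T\mathcal A$ [5]–[8].

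The standard way to replace a nonconvex oracle is a convex relaxation. The sum-of-squares (SoS) hierarchy [15] provides a sequence of increasingly strong relaxations, with level $t$ of size $d^{O(t)}$. It is invariant under invertible linear changes of variables, so poor conditioning is not in itself an obstacle to it. The lack of SoS lower bounds for this problem is pointed out in [8]. We prove such a bound, with the largest possible number of measurements.

### A. Contributions

- We construct a dictionary with $\tau\le n^\varepsilon$ and $\log d\le t^{O(1)}$ in which level $t$ of the hierarchy accepts every vector in a large integer box as a sum of $\tau$ atoms, up to squared error $2^{-t}$ (Theorem 7). Any $t$ between $\log_2 n$ and a small power of $n$ is allowed.
- For this dictionary, the relaxed sparsity constraint is of no help in least squares problems. With $m$ Gaussian samples, the relaxation has a solution that fits the data essentially as well as the true signal and has relative squared error about $1-m/n$ (Theorem 9). Knowing the values of the nonzero coefficients does not help.
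- No matrix with $m<n$ rows has a level-$t$ certificate of restricted strong convexity with a non-negligible constant. This includes matrices designed for the dictionary.

| Reference | Methods covered | Sample sizes ruled out | Hypothesis |
|---|---|---|---|
| [5] | preconditioned Lasso | $d^{\Omega(1)}$ | none |
| [6], [7] | polynomial time, unknown covariance | below about $\tau^2$ | negative-spike sparse PCA is hard |
| This paper | SoS relaxations, known dictionary | $(\tau\log d)^K$, any fixed $K$ | none |

*Table I. Lower bounds that allow the estimate to be dense.*

### B. Further related works

Finding a *sparse* estimate is hard in several senses [9]–[13]. Those results do not restrict estimators with dense output. For dense output, Kelner, Koehler, Meka and Rohatgi [6] and Buhai, Ding and Tiegel [7] gave evidence of a quadratic gap, supported by low-degree lower bounds. Their instances are solved with $O(\tau^2\log d)$ samples. A quadratic gap is also expected for certifying the restricted isometry property in the standard basis [14]. On the positive side, Chandrasekaran, Meka and Stavropoulos [8] give an efficient algorithm for arbitrary designs when the support is uniformly random.

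Our proof borrows several tools. The treatment of a single linear system over $\mathbb F_2$ is due to Grigoriev and Schoenebeck [16]. The observation that two-party shares of a small number modulo a large one are usually also shares over $\mathbb Z$ is used in homomorphic secret sharing [17]. Lemma 2 is the standard random construction of a key distribution pattern [18]. Reweighting a pseudo-distribution by a square appears in [19]. The form of our conclusion resembles that of generators in proof complexity [20]. The new ingredients are the layered dictionary and the composition of pseudo-distributions along chains of carries.

### C. Organization

Section II defines the problem and its relaxations. Section III constructs the dictionary and proves the main theorem. Section IV derives the consequences for learning and states the limits of the result. Section V concludes. Two probabilistic lemmas are proved in the Appendix.

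### D. Notation

We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean norm or the operator norm. We identify $\mathbb F_2$ with $\{0,1\}\subset\mathbb Z$ and write $\oplus$ for its addition when confusion is possible. A *leaf* of a set of edges is a vertex that lies on exactly one of them.

## II. Sparse Federated Learning and Its Relaxations

The columns of $\mathcal A$ are called atoms. A signal is $\tau$-sparse if it equals $\mathcal A\alpha$ with $\|\alpha\|_0\le\tau$. Suppose that client $i$ has weight $p_i$ and loss $f_i(x)=\|\Phi_ix-y_i\|^2$. Stacking the weighted data into $\Phi\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, the problem of [1] becomes

$$\min_\alpha f(\mathcal A\alpha)\quad\text{subject to}\quad\|\alpha\|_0\le\tau,\qquad f(x)=\sum_ip_if_i(x)=\|\Phi x-y\|^2. \tag{1}$$

If $\Phi$ has independent $N(0,1/m)$ entries and $m\ge C_0\tau\log d$ for an absolute constant $C_0$, then with high probability $\frac12\|x\|^2\le\|\Phi x\|^2\le\frac32\|x\|^2$ for all $2\tau$-sparse signals $x$ [2]. In that case an exact solution of (1) recovers every $\tau$-sparse signal stably.

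**Definition 1.** A *level-$t$ pseudo-distribution* on $\mathcal S\subseteq\mathbb R^d$ is a finitely supported signed measure on $\mathcal S$ whose integral $\tilde{\mathbb E}$ satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ for all polynomials $g$ of degree at most $t$.

The moments of degree at most $2t$ of such a measure are feasible for the level-$t$ SoS relaxation of any system of polynomial equations valid on $\mathcal S$. The relaxation of (1) has objective $\tilde{\mathbb E}f(\mathcal A\alpha)$, and its estimate of the signal is $\tilde{\mathbb E}\mathcal A\alpha$. We work with

$$\mathcal S_\tau=\Big\{\alpha\in\{0,1\}^d:\ \sum_j\alpha_j=\tau\Big\}.$$

**Remark 1.** The usual encoding of sparsity adds indicators $\eta_j$ with $\eta_j^2=\eta_j$, $\eta_j\alpha_j=\alpha_j$ and $\sum_j\eta_j=\tau$. A pseudo-distribution on a multiple $c\,\mathcal S_\tau$ satisfies these constraints with $\eta=\alpha/c$. Restricting to $\mathcal S_\tau$ therefore only strengthens a lower bound.

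We use one standard fact. If a linear functional $\mathcal E$ is nonnegative on the squares of a linear space of functions, then for $F,G$ in that space

$$(\mathcal E[FG])^2\le\mathcal E[F^2]\,\mathcal E[G^2]. \tag{2}$$

## III. A Dictionary in Which Every Vector Looks Sparse

The dictionary comes from a product of sparse matrices, each built on a graph. An edge outputs the difference of two $L$-bit integers, one from each endpoint. The bits of these integers are determined by *masks* stored at the endpoints and by a short *seed*. The outputs of one graph serve as the masks of the next. Each graph has many more edges than vertices, so the dimension grows from layer to layer.

Prescribing the final outputs imposes far more equations than there are unknowns. A few atoms, however, reveal only part of the seed, and the equations that can be tested from that part are very few. Moreover, carries move from low bits to high bits, so the equations form a triangular sequence of linear systems over $\mathbb F_2$. We treat these systems one at a time.

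Fix $\varepsilon\in(0,1)$ and put $J=\lceil4/\varepsilon\rceil$. Throughout, $C$ is a sufficiently large constant depending on $J$, $n$ is sufficiently large, and $t$ is an integer with $\log_2n\le t\le n^{1/C}$. Implied constants depend only on $J$. Set

$$k=\big\lceil(4^Jn)^{2/(J+2)}\big\rceil,\qquad L=8t,\qquad T=t^3,\qquad \ell=(2T)^{J+1}(2L)^J .$$

### A. Construction of the dictionary

Let $V_0=[k]$, and call its elements *roots*. For $0\le r<J$, let $\Gamma_r$ be a graph on $V_r$, and let $V_{r+1}$ be its edge set. Give each edge $e$ a head $e^+$ and a tail $e^-$. The *ancestors* of $e$ are $e$ itself, its endpoints, their endpoints, and so on. Let $U(a)$ be the set of roots among the ancestors of a node $a$, so $|U(a)|\le2^J$. For $R\subseteq V_0$, put

$$D_r(R)=\{a\in V_r:\ U(a)\cap R\ne\emptyset\}.$$

**Lemma 1.** The graphs can be chosen so that $|V_J|\ge n$, every $|V_r|$ is $O(n)$, and the following holds. If $|R|\le T$ and $H$ is a set of edges of $\Gamma_r$ with all endpoints in $D_r(R)$ and with $g$ leaves, then $|H|\le T(T+g)$.

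**Lemma 2.** Let $P=(2T)^{2^J+2}$. There are sets $K(i)\subseteq[P]$, $i\in V_0$, with the following property. Put $K(a)=\bigcap_{i\in U(a)}K(i)$ and $K[R]=\bigcup_{i\in R}K(i)$. If $|R|\le T$ and $K(a)\subseteq K[R]$, then $U(a)\cap R\neq\emptyset$. In particular, every $K(a)$ is nonempty.

See the Appendix for both proofs.

*Links.* Let $\Omega_J$ be a singleton and $\Omega_r=\Omega_{r+1}\times\{0,\dots,L-1\}\times\mathbb F_2$, so $|\Omega_r|=(2L)^{J-r}$. A *link* of layer $r$ is a pair $(e,\omega)\in V_{r+1}\times\Omega_{r+1}$. The total number $M$ of links is at most $n^2\le4^t$.

Let $b=12\ell t$. To each link and each endpoint $a$ of $e$, assign a vector $u_{a,e,\omega}\in\mathbb F_2^b$ so that any $4\ell$ of these vectors are linearly independent. A greedy choice works because $(2M+1)^{4\ell}<2^b$.

*Variables.* A *stage* is a pair $(r,j)$ with $0\le r<J$ and $0\le j<L$. Its variables are

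- masks $\phi^{r,j}_{a,\omega}\in\mathbb F_2$, for $a\in V_r$ and $\omega\in\Omega_{r+1}$;
- seed blocks $s^{r,j}_p\in\mathbb F_2^b$, for $p\in[P]$.

Let $\Theta$ be the finite set of assignments to all variables. For a link $(e,\omega)$ of layer $r$ and an endpoint $a$ of $e$, define bits

$$c^j_{a,e,\omega}=o^j_{a,e,\omega}\oplus\bigoplus_{p\in K(a)}\langle u_{a,e,\omega},s^{r,j}_p\rangle,\qquad z^j_{a,e,\omega}=\phi^{r,j}_{a,\omega}\oplus c^j_{a,e,\omega}.$$

The *offsets* $o^j_{a,e,\omega}$ are fixed bits. They are zero at tails and arbitrary at heads. Put $Z^\pm_{e,\omega}=\sum_j2^jz^j_{e^\pm,e,\omega}$.

*Matrices.* For $r<J$, define $w^r\in\{0,1\}^{V_r\times\Omega_r}$ by

$$w^r_{a,(\omega,j,h)}=\mathbf 1[\phi^{r,j}_{a,\omega}=h].$$

Let $B_r$ have rows indexed by $V_{r+1}\times\Omega_{r+1}$ and columns indexed by $V_r\times\Omega_r$. In row $(e,\omega)$, its entry in column $(e^\pm,(\omega,j,h))$ is $\pm2^j(h\oplus c^j_{e^\pm,e,\omega})$. All other entries are zero. Then

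$$(B_rw^r)_{e,\omega}=Z^+_{e,\omega}-Z^-_{e,\omega}. \tag{3}$$

Let $\Pi=B_{J-1}\cdots B_0$. Column $(i,\omega)$ of $\Pi$ involves only nodes $a$ with $i\in U(a)$, and these satisfy $K(a)\subseteq K(i)$. So this column depends only on the seed blocks with index in $K(i)$. Call an assignment to those blocks, in all stages, a *view* of $i$.

*The dictionary.* For each root $i$, each $\omega\in\Omega_0$ and each view $\nu$ of $i$, the dictionary $\mathcal A$ has one atom: column $(i,\omega)$ of $\Pi$ evaluated at $\nu$. For $\theta\in\Theta$, define

$$\alpha(\theta)_{i,\omega,\nu}=w^0_{i,\omega}(\theta)\cdot\mathbf 1[\nu\text{ is the view of }i\text{ in }\theta].$$

Exactly half of the entries of $w^0$ equal one. Hence

$$\alpha(\theta)\in\mathcal S_\tau,\qquad\tau=\tfrac12k(2L)^J\le n^\varepsilon,\qquad\mathcal A\alpha(\theta)=\Pi w^0 . \tag{4}$$

Also $\log_2d\le\log_2(2\tau)+JLPb\le t^C$. Each row of $B_r$ has $\ell_1$-norm below $2^{L+1}$, so each row of $\Pi$ has $\ell_1$-norm at most $2^{9Jt}$.

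### B. Sum-of-squares lower bound

Fix a target $v\in\mathbb Z^{V_J}$ with $\|v\|_\infty\le4^t$, and put $w^J=v$. For each link $(e,\omega)$ of layer $r$, we impose at stage $(r,j)$ the equation

$$z^j_{e^+,e,\omega}\oplus z^j_{e^-,e,\omega}=\Big\lfloor2^{-j}\Big(w^{r+1}_{e,\omega}+\sum_{j'<j}2^{j'}z^{j'}_{e^-,e,\omega}\Big)\Big\rfloor\bmod2. \tag{5}$$

Let $\xi_{e,\omega}$ be the indicator that the top $L/2$ bits of $Z^-_{e,\omega}$ are all equal. It signals a possible overflow.

**Lemma 3.** Let $a\in V_J$. Suppose that every link $(e,\omega)$ with $e$ an ancestor of $a$ satisfies its $L$ equations (5) and has $\xi_{e,\omega}=0$. Then $(\Pi w^0)_a=v_a$.

*Proof.* Equations (5) say, bit by bit, that $Z^+\equiv Z^-+w^{r+1}_{e,\omega}\pmod{2^L}$. If $\xi_{e,\omega}=0$, then $2^{L/2}\le Z^-<2^L-2^{L/2}$. Since $|w^{r+1}_{e,\omega}|\le2^{L/2}$, the congruence is an equality. By (3), $(B_rw^r)_{e,\omega}=w^{r+1}_{e,\omega}$. Induction over the layers proves the claim. ∎

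Number the $S=JL$ stages in the order

$$(J-1,0),\dots,(J-1,L-1),\ (J-2,0),\dots,(0,L-1).$$

The right side of (5) depends only on earlier stages. Let $\Lambda_{a,e,\omega}$ be the linear form obtained from $z^j_{a,e,\omega}$ by dropping its offset. The equations of stage $\sigma=(r,j)$ then read

$$\Lambda_{e^+,e,\omega}+\Lambda_{e^-,e,\omega}=\delta^\sigma_{e,\omega},$$

where $\delta^\sigma_{e,\omega}$ is a function of the earlier stages. For a set $\lambda$ of links of layer $r$, let $\Lambda(\lambda)$ and $\delta^\sigma(\lambda)$ be the sums over $\lambda$ of the left and right sides.

The independence of the vectors $u_{a,e,\omega}$ gives the following fact.

> **(I)** A sum of at most $4\ell$ distinct forms $\Lambda_{a,e,\omega}$ of one stage has a nonzero coefficient on every seed block with index in $K(a)$, for each node $a$ that occurs. In particular, a nonempty such sum is nonzero.

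Call $\lambda$ *short* if $|\lambda|\le\ell$. Call a linear form $\gamma$ in the variables of stage $\sigma$ *derivable* if $\gamma=\Lambda(\lambda)$ for a short $\lambda$. By (I), this set is unique, and we denote it by $\lambda(\gamma)$.

Every real function of stages $1,\dots,\sigma$ has a unique expansion $F=\sum_\gamma F_\gamma\,(-1)^\gamma$, where $\gamma$ runs over the linear forms of stage $\sigma$ and $F_\gamma$ depends on the earlier stages. Define

$$\mathcal E_\sigma F=\sum_{\gamma\text{ derivable}}F_\gamma\,(-1)^{\delta^\sigma(\lambda(\gamma))},\qquad\mathcal E=\mathcal E_1\mathcal E_2\cdots\mathcal E_S .$$

The operator $\mathcal E_\sigma$ fixes every function of the earlier stages. Thus $\mathcal E$ is integration against a signed measure of total mass one on $\Theta$.

We next describe which variables a set $R$ of roots can reach. Put $X_0(R)=R$. Let $X_{r+1}(R)$ be the union of all edge sets of $\Gamma_r$ whose endpoints lie in $D_r(R)$ and whose leaves lie in $X_r(R)$. The union itself has these two properties. Let $Y_r(R)$ consist of $X_r(R)$ and the endpoints of $X_{r+1}(R)$.

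A function is *$R$-local* if it depends only on seed blocks with index in $K[R]$ and on masks of nodes in $\bigcup_{r<J}Y_r(R)$. All these sets increase with $R$. Two consequences of the definitions will be used.

> **(L1)** If $e\in X_{r+1}(R)$, then $w^{r+1}_{e,\omega}$ and all bits $z^j_{e^\pm,e,\omega}$ are $R$-local.
>
> **(L2)** Every $a\in V_r$ belongs to $X_r(U(a))$.

For (L1), the endpoints of $e$ lie in $Y_r(R)\cap D_r(R)$, so their masks and seed blocks are available. The value $w^{r+1}_{e,\omega}$ is either constant or a function of a mask of $e$. For (L2), use induction on $r$ with the edge set $\{a\}$.

**Lemma 4.** Let $|R|\le T$, and let $\lambda$ be a set of at most $2\ell$ links at stage $\sigma=(r,j)$. If $\Lambda(\lambda)$ is $R$-local, then $\lambda$ is short and $\delta^\sigma(\lambda)$ is $R$-local.

*Proof.* Fix $\omega$ and let $H=\{e:(e,\omega)\in\lambda\}$. By (I), each endpoint $a$ of $H$ satisfies $K(a)\subseteq K[R]$. Lemma 2 gives $a\in D_r(R)$. If $a$ is a leaf of $H$, then $\phi^{r,j}_{a,\omega}$ occurs in $\Lambda(\lambda)$, so $a\in Y_r(R)$.

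Consider a leaf of $H\cup X_{r+1}(R)$. If it is an endpoint of $X_{r+1}(R)$, it is a leaf of that set and lies in $X_r(R)$. Otherwise it is a leaf of $H$, so it lies in $Y_r(R)$ and therefore again in $X_r(R)$. By the definition of $X_{r+1}(R)$, we get $H\subseteq X_{r+1}(R)$.

Now (L1) shows that $\delta^\sigma(\lambda)$ is $R$-local. Lemma 1 gives $|X_{r+1}(R)|\le T(T+|X_r(R)|)$, so $|X_r(R)|\le(2T)^{r+1}$ for all $r\le J$ by induction. Hence $|\lambda|\le(2T)^{J+1}(2L)^J=\ell$. ∎

Let $\mathcal F$ be the linear span of the functions that are $R$-local for some $R$ with $|R|\le2t$.

**Lemma 5.** $\mathcal E[F^2]\ge0$ for every $F\in\mathcal F$.

*Proof.* We prove the following statement by induction on $\sigma$. Let $F=\sum_iF_i$, where each $F_i$ is an $(R^*\cup R_i)$-local function of stages $1,\dots,\sigma$, with $|R_i|\le2t$ and $|R^*|\le2t(S-\sigma)$. Then $\mathcal E_1\cdots\mathcal E_\sigma[F^2]\ge0$.

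For $\sigma=0$, the function $F$ is constant. The case $\sigma=S$ is the lemma.

Let $\sigma\ge1$. After expanding and reindexing, we may assume $F_i=G_i(-1)^{\gamma_i}$. Here $\gamma_i$ is a form of stage $\sigma$, $G_i$ depends on earlier stages, and both are $(R^*\cup R_i)$-local. Write $i\sim i'$ if $\gamma_i+\gamma_{i'}$ is derivable. This relation is reflexive and symmetric.

Suppose $i\sim i''$ and $i''\sim i'$. The symmetric difference $\lambda(\gamma_i+\gamma_{i''})\,\triangle\,\lambda(\gamma_{i''}+\gamma_{i'})$ has size at most $2\ell$. Its form is $\gamma_i+\gamma_{i'}$, which is local to $R^*\cup R_i\cup R_{i'}$. This set has at most $2t(S+2)\le T$ roots. By Lemma 4 the symmetric difference is short. Hence $i\sim i'$, and by uniqueness

$$\lambda(\gamma_i+\gamma_{i'})=\lambda(\gamma_i+\gamma_{i''})\,\triangle\,\lambda(\gamma_{i''}+\gamma_{i'}). \tag{6}$$

Choose a representative $i_Q$ in each equivalence class $Q$. By (6),

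$$\mathcal E_\sigma[F^2]=\sum_Q\Big(\sum_{i\in Q}G_i\,(-1)^{\delta^\sigma(\lambda(\gamma_i+\gamma_{i_Q}))}\Big)^2 .$$

By Lemma 4, the $i$-th term inside the square for $Q$ is local to $(R^*\cup R_{i_Q})\cup R_i$. The set $R^*\cup R_{i_Q}$ is common to all terms of this square and has size at most $2t(S-\sigma+1)$. The induction hypothesis therefore applies to each square. ∎

**Lemma 6.** (a) If $\psi$ is the indicator that one given equation (5) fails, then $\mathcal E[F\psi]=0$ for all $F\in\mathcal F$.

(b) For any set $I$ of at most $\ell$ links, $\mathcal E\prod_{\iota\in I}\xi_\iota=q^{|I|}$, where $q=2^{1-L/2}$.

*Proof.* (a) For the stage $\sigma$ of the equation and a single link $\lambda$, we have $\psi=\frac12\big(1-(-1)^{\Lambda(\lambda)+\delta^\sigma(\lambda)}\big)$. The operators of later stages fix $\psi$, and $\mathcal E_\sigma\psi=0$. Thus $\mathcal E[\psi^2]=\mathcal E\psi=0$. By (L1) and (L2), $\psi\in\mathcal F$. Apply (2).

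(b) Consider a nontrivial parity of the tail bits of the links in $I$. Let $\sigma$ be the last stage that it involves. Its factor at that stage is $(-1)^\gamma$, where $\gamma$ is a nonempty sum of at most $\ell$ tail forms.

If $\gamma=\Lambda(\lambda)$ with $\lambda$ short, then (I) forces the two sides to consist of the same forms. This is impossible, because $\Lambda(\lambda)$ is either an empty sum or contains a head form. So $\gamma$ is not derivable, and $\mathcal E$ annihilates the character. Hence the tail bits of these links are jointly uniform under $\mathcal E$, which gives the formula. ∎

We can now state the main result.

**Theorem 7.** For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for all large $n$ and all integers $t$ with $\log_2n\le t\le n^{1/C}$. There are $\tau\le n^\varepsilon$ and a dictionary $\mathcal A\in\mathbb Z^{n\times d}$, with $\log_2d\le t^C$ and entries of magnitude at most $2^{Ct}$, such that for **every** $v\in\mathbb Z^n$ with $\|v\|_\infty\le4^t$ there is a level-$t$ pseudo-distribution on $\mathcal S_\tau$ with

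$$\tilde{\mathbb E}\,\|\mathcal A\alpha-v\|^2\le2^{-t}.$$

Moreover, for any one prescribed vector $v^\circ$ in this box, $\mathcal A$ can be chosen so that $v^\circ=\mathcal A\alpha^\circ$ for some $\alpha^\circ\in\mathcal S_\tau$.

**Remark 2 (Choice of the level).** For $t=\lceil K\log_2n\rceil$ with a constant $K\ge1$, the entries are polynomial in $n$, the dictionary has quasi-polynomial size, and the error is at most $n^{-K}$. For $t=\lfloor n^{\varepsilon/C}\rfloor$, the level is polynomial in $n$. In both cases $\tau\log_2d\le n^{2\varepsilon}$. Since $\varepsilon$ is arbitrary, $n$ exceeds any prescribed power of $\tau\log d$.

**Remark 3 (Interpretation).** In these regimes there are at most $2^{n^{2\varepsilon}}$ sums of $\tau$ atoms, while the box contains more than $2^n$ vectors. The hierarchy fails to exclude any one of them, even approximately.

*Proof of Theorem 7.* Keep $n$ rows of the dictionary of Section III-A, and extend $v$ by zeros to $V_J$. The size bounds were checked after (4).

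Under $\mathcal E$, the equations hold and overflows are rare. An overflow causes a very large error, however, so we suppress overflows by reweighting. Let $\rho=20J+2$ and

$$\pi=\sum_{|I|\le\rho}(-1)^{|I|}\prod_{\iota\in I}\xi_\iota,\qquad W=\sum_\iota\xi_\iota ,$$

where $I$ runs over sets of links. Then $\pi=1$ if $W=0$, $\pi=0$ if $1\le W\le\rho$, and $|\pi|=\binom{W-1}{\rho}\le W^\rho$ otherwise.

Both $\pi^2$ and $\pi^2W$ are polynomials of degree at most $2\rho+1$ in the $\xi_\iota$. By Lemma 6(b), they can be integrated as if $W$ were binomial with parameters $M$ and $q$. Since $Mq\le4^t2^{1-4t}\le2^{-t}$,

$$\mathcal E[\pi^2]\ge1-Mq\ge\tfrac12,\qquad\mathcal E[\pi^2W]\le\sum_{h>\rho}h^{2\rho+1}(Mq)^h=O\big(2^{-(\rho+1)t}\big). \tag{7}$$

For a function $g$ on $\mathcal S_\tau$, define

$$\tilde{\mathbb E}g=\frac{\mathcal E[\pi^2\,g(\alpha(\theta))]}{\mathcal E[\pi^2]} .$$

By (4), this is a signed measure of total mass one on $\mathcal S_\tau$. Each coordinate of $\alpha(\theta)$ is local to one root. Each $\xi_\iota$ is local to at most $2^J$ roots, by (L1) and (L2). If $\deg g\le t$, every term of $\pi\,g(\alpha(\theta))$ is therefore local to at most $t+\rho2^J\le2t$ roots. Lemma 5 gives $\tilde{\mathbb E}g^2\ge0$.

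It remains to bound the error. Fix a row $a\in V_J$ and put $\Delta_a=(\Pi w^0)_a-v_a$. We have $|\Delta_a|\le2^{10Jt}$ everywhere on $\Theta$. Let $\psi_{\iota,j}$ be the indicator that the $j$-th equation of link $\iota$ fails. By Lemma 3, pointwise,

$$\Delta_a^2\le2^{20Jt}\sum_\iota\Big(\xi_\iota+\sum_j\psi_{\iota,j}\Big), \tag{8}$$

where $\iota$ runs over the links whose edge is an ancestor of $a$.

Both sides of (8) are $U(a)$-local, so their difference is $G^2$ for a $U(a)$-local function $G$. Since $\pi G\in\mathcal F$, inequality (8) is preserved when we multiply by $\pi^2$ and apply $\mathcal E$. The terms with $\psi_{\iota,j}$ vanish by Lemma 6(a), because $\pi^2\in\mathcal F$. Each $\mathcal E[\pi^2\xi_\iota]=\mathcal E[(\pi\xi_\iota)^2]$ is nonnegative, so the remaining sum may be extended to all links. Hence

$$\mathcal E[\pi^2\Delta_a^2]\le2^{20Jt}\,\mathcal E[\pi^2W].$$

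Summing over the $n\le2^t$ rows and using (7),

$$\tilde{\mathbb E}\|\mathcal A\alpha-v\|^2=O\big(2^{t+20Jt-(20J+3)t}\big)=O(4^{-t})\le2^{-t}.$$

The argument holds for every choice of the head offsets. To plant $v^\circ$, choose $\theta^\circ$ with $W(\theta^\circ)=0$. Such a point exists because $W$ has mean $Mq<1$ under the uniform distribution on $\Theta$. Each equation (5) contains its own head offset, and neither its right side nor $W$ depends on the offsets. We can therefore choose the offsets so that all equations for $v^\circ$ hold at $\theta^\circ$. Lemma 3 gives $\mathcal A\alpha(\theta^\circ)=v^\circ$. ∎

**Corollary 8.** For the dictionary of Theorem 7 and every $x\in\mathbb R^n$ with $\|x\|\le1$, there is a level-$t$ pseudo-distribution on $4^{-t}\mathcal S_\tau$ with $\tilde{\mathbb E}\|\mathcal A\alpha-x\|^2\le4^{-t}$.

*Proof.* Round the coordinates of $4^tx$ toward zero to obtain $v$. Apply Theorem 7 and scale $\alpha$ by $4^{-t}$. By (2), the resulting error is at most $2\cdot16^{-t}(2^{-t}+n)\le4^{-t}$. ∎

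## IV. Discussion and Extensions

### A. Recovery and restricted strong convexity

The dictionary does not depend on the data matrix. The next theorem therefore covers any number of clients and any degree of heterogeneity.

**Theorem 9.** Let $\mathcal A,\tau,t$ be as in Theorem 7, and let $f(x)=\|\Phi x-y\|^2$ with $\Phi\in\mathbb R^{m\times n}$ and $m<n$.

(a) For every $x$ in the unit ball, there is a level-$t$ pseudo-distribution on $\tau$-sparse coefficient vectors with

$$\|\tilde{\mathbb E}\mathcal A\alpha-x\|\le2^{-t},\qquad\big(\tilde{\mathbb E}f(\mathcal A\alpha)\big)^{1/2}\le f(x)^{1/2}+2^{-t}\|\Phi\| .$$

(b) Fix a $\tau$-sparse signal $x^*$ with $\|x^*\|\le1$, and let $\Phi$ have independent $N(0,1/m)$ entries. The vector $y$ may contain arbitrary noise. There is such a pseudo-distribution with $(\tilde{\mathbb E}f(\mathcal A\alpha))^{1/2}\le f(x^*)^{1/2}+2^{-t}\|\Phi\|$ and

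$$\mathbb E_\Phi\|\tilde{\mathbb E}\mathcal A\alpha-x^*\|^2\ge\Big(1-\frac mn\Big)\|x^*\|^2-2^{1-t}.$$

(c) Suppose that, on $\tau$-sparse vectors $\alpha$, the polynomial $\|\Phi\mathcal A\alpha\|^2-\mu\|\mathcal A\alpha\|^2$ equals a sum of squares of polynomials of degree at most $t$ in $\alpha$ and its support indicators. Then $\mu\le4^{1-t}\|\Phi\|^2$.

*Proof.* (a) Take the pseudo-distribution of Corollary 8. By (2), $(\tilde{\mathbb E}\|\cdot\|^2)^{1/2}$ is a seminorm on affine vector functions of $\alpha$, and it dominates the norm of the mean. This gives the first bound. Since $\|\Phi\|^2I-\Phi^T\Phi$ is positive semidefinite,

$$\tilde{\mathbb E}\|\Phi(\mathcal A\alpha-x)\|^2\le4^{-t}\|\Phi\|^2. \tag{9}$$

The triangle inequality gives the second bound.

(b) Apply (a) to the orthogonal projection $x$ of $x^*$ onto the row space of $\Phi$. Then $f(x)=f(x^*)$. Rotation invariance gives $\mathbb E_\Phi\|x-x^*\|^2=(1-m/n)\|x^*\|^2$. Since $\|x-x^*\|\le1$, moving $x$ by at most $2^{-t}$ lowers the squared distance by at most $2^{1-t}$.

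(c) Apply Corollary 8 to a unit vector $x\in\ker\Phi$. By (9), $\tilde{\mathbb E}\|\Phi\mathcal A\alpha\|^2\le4^{-t}\|\Phi\|^2$. The triangle inequality gives $\tilde{\mathbb E}\|\mathcal A\alpha\|^2\ge(1-2^{-t})^2\ge\frac14$. A sum of squares of the stated degree has nonnegative pseudo-expectation, and the bound on $\mu$ follows. ∎

**Remark 4.** The range $m<n$ in (c) is sharp, since $\Phi=I_n$ has a trivial certificate with $\mu=1$. In the regimes of Remark 2, restricted strong convexity *holds* with $O(n^{2\varepsilon})$ Gaussian rows, but *certifying* it at level $t$ takes $n$ rows.

### B. Impact of side information

The last part of Theorem 7 supplies a true signal $x^*=4^{-t}v^\circ$ whose coefficient vector lies in $4^{-t}\mathcal S_\tau$. The spurious pseudo-distributions are supported on this same set. They therefore survive if the learner is told the exact sparsity and the common value of the nonzero coefficients. Normalizing the atoms does not help either, because Definition 1 is invariant under invertible linear changes of $\alpha$.

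### C. Scope of the lower bound

The theorem concerns the SoS hierarchy and does not assert hardness for all polynomial-time algorithms. As in [16], the equations are linear over $\mathbb F_2$ within each stage, and algebraic methods outside the hierarchy may exploit this. The spurious solutions fit the data up to a tolerance of order $2^{-t}$, so programs that demand an exactly zero residual are not covered. Finally, the dictionary has at least quasi-polynomial size in this construction. We do not know whether polynomial size suffices.

## V. Conclusion

We constructed a dictionary for which the sum-of-squares relaxation of the $n^\varepsilon$-sparse signals contains, up to a small error, every signal. Relaxations of superpolynomial size then need a number of samples proportional to the ambient dimension, although $n^{2\varepsilon}$ samples determine the signal. The projection oracle in the general-dictionary guarantees for FedGradMP and related methods therefore cannot be replaced by these relaxations. It remains open whether the same lower bound holds with polylogarithmic sparsity, or with polynomially many atoms.

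## Appendix: Proofs

*Proof of Lemma 1.* We choose the graphs in order, with all degrees in $[\sqrt k/2,\,2\sqrt k]$. This gives

$$k(\sqrt k/4)^r\le|V_r|\le k^{1+r/2},$$

and the size claims follow from the choice of $k$.

Given the earlier graphs, include each pair of $V_r$ in $\Gamma_r$ independently with probability $p=\sqrt k/|V_r|$. By the Chernoff bound, the degree condition holds with probability $1-o(1)$.

Fix a nonempty $R$ with $|R|\le T$, and let $D=|D_r(R)|$. A root is an ancestor of at most $(2\sqrt k)^r$ nodes of $V_r$. Hence $Dp\le T8^J/\sqrt k\le1/100$ when $C$ is large.

An edge set with $h\ge1$ edges and $g$ leaves has $s\le\min(2h,h+g)$ endpoints. For such $s\le D$,

$$\binom Ds\le(3D/s)^{h+g},\qquad\binom{\binom s2}{h}\le(3s)^h .$$

So the expected number of such edge sets inside $D_r(R)$ is at most

$$2h\,(3D)^g(9Dp)^h\le(3D)^g4^{-h}.$$

Since $3D\le4^T/2$, the sum over $g\ge0$ and $h>T(T+g)$ is at most $2\cdot4^{-T^2}$. There are at most $(k+1)^T\le2^{T^2}$ sets $R$. A union bound shows that a suitable $\Gamma_r$ exists. ∎

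*Proof of Lemma 2.* Put each $p\in[P]$ into each $K(i)$ independently with probability $1/(2T)$. Fix disjoint sets of roots $U$ and $R$ with $|U|\le2^J$ and $|R|\le T$. A given $p$ lies in $K(i)$ for all $i\in U$ and for no $i\in R$ with probability at least $\frac12(2T)^{-2^J}$. The probability that no $p$ does so is at most $\exp(-2T^2)$.

There are at most $(k+1)^{2T}\le4^{T^2}$ pairs $(U,R)$, so some choice works for all of them. Taking $U=U(a)$ proves the main claim, and taking $R=\emptyset$ shows $K(a)\neq\emptyset$. ∎
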